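# Sharp convergence guarantees for online kernel change-point detection over graph nodes with a growing dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every node of a graph emits its own data stream, and that the streams are monitored by the Online Kernel Graph Detector (OKGD). The published guarantee for this detector is an $O(1/t)$ mean-square bound in the absence of change, for a fixed dictionary. We analyze the algorithm as it is run: its windows overlap, its reference sample is drawn from past data, and its dictionary is learned online and may grow without bound. We prove a distribution-free bound that holds at all times simultaneously, which gives a threshold with a prescribed false alarm probability. We then find the exact mean-square constant, the limit law and the law of the iterated logarithm, which show that the order of this bound is optimal. We also show that the $1/t$ rate requires a lower bound on the learning rate, which the published statement omits.

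## 1 Introduction

An online change-point detector is useful only if its fluctuations in the absence of change are understood, since they determine its threshold. For streams observed over a graph, such as sensor or epidemic records, de la Concha, Kalogeratos and Vayatis (2021), hereafter DKV, introduced OKGD. It fits a kernel model of the likelihood-ratio at each node, couples the models through a Laplacian penalty, and updates the parameter $\theta_t$ by block stochastic gradient steps. Their main result (Theorem 2 there) states that $\mathbb E\|\theta_t\|^2=O(1/t)$ when no change occurs. It assumes a fixed dictionary, and its constant increases with the node degrees. The choice of the threshold and the role of the graph are left open. This paper answers the question behind both: how large, exactly, are the fluctuations of OKGD?

***Related work.*** DKV derive their bound from Xu and Yin (2015). Their proof treats the current windows as independent of the past, although consecutive test windows share all observations but one. Later work by the same authors gives batch estimation rates (de la Concha et al. 2022) and the optimization cost of a related detector (de la Concha et al. 2023). The closest analysis is that of Ferrari et al. (2023) for a single stream. It assumes a deterministic dictionary and independence between the iterate and the current window. Kernel adaptive filters are analyzed under similar simplifications (Chen et al. 2014).

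For general recursions, Durmus et al. (2022) give fixed-time bounds under independent or Markovian noise. Pham, Rinaldo and Sarkar (2025) give time-uniform bounds of order $\ln\ln t/t$ when the noise is conditionally centered up to higher-order terms, which is not the case for overlapping windows. In fixed dimension, invariance principles and the slow regime for small learning rates are classical (Kouritzin 1996; Zhang 2016). None of these results covers a parameter space that is built from the observations driving the recursion.

***Main contributions.*** We establish: i) a finite-sample and time-uniform bound for OKGD with an online dictionary (Theorem 1); ii) its exact asymptotic fluctuations (Theorem 2); iii) the correct rate for small learning rates (Theorem 3); and iv) the effect of the graph, the critical threshold and the resulting delay (Corollaries 1 and 2). Two observations make the growing dictionary tractable. Noise in a new coordinate is orthogonal to the current iterate, so it need not be centered. Moreover, the interaction between new atoms and overlapping windows has a bounded total size over the infinite horizon, for every data distribution.

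## 2 Notation and definitions

We write $\|\cdot\|$ for Hilbert and operator norms, and $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. The graph has $N$ nodes, symmetric weights $W_{uv}\ge0$ and no self-loops. Its degrees are $d_v$ and its Laplacian is $\mathcal L=\operatorname{diag}(d_v)-W$.

The observations $y_t=(y_{1,t},\dots,y_{N,t})$, $t\ge1$, are independent in time. They have law $P$ for $t<\tau$ and law $P'$ for $t\ge\tau$. The nodes may take values in different spaces and may depend on each other arbitrarily. The *null hypothesis* is $\tau=\infty$. It is in force everywhere except in Corollary 2(ii).

## 3 Problem formulation

### 3.1 Cost function

Node $v$ has a kernel $k_v$ and, at time $t$, a finite list of atoms called its dictionary. Let $K_t(y)$ be the block-diagonal matrix with $N$ columns whose $v$-th block lists $k_v(y_v,z)$ over the atoms $z$ of $v$.

The test window is $Y_t^{\rm post}=\{y_{t-m+1},\dots,y_t\}$. The reference sample $Y_t^{\rm pre}$ consists of $n$ points drawn afresh and uniformly, with or without replacement, from the *archive* $\{y_1,\dots,y_{t-m}\}$. For $\lambda\ge0$ and $\gamma>0$, the cost of DKV is $\frac12\theta^\top A_t\theta+\theta^\top b_t$, where

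$$
A_t=\gamma I+\frac1n\sum_{y\in Y_t^{\rm pre}}K_t(y)(I+\lambda\mathcal L)K_t(y)^\top,\qquad
b_t=\frac1n\sum_{y\in Y_t^{\rm pre}}K_t(y)\mathbf 1-\frac1m\sum_{y\in Y_t^{\rm post}}K_t(y)\mathbf 1 .
$$

### 3.2 Online estimation

The recursion starts at a time $t_0\ge m$ late enough for the samples to be drawn. The vector $\theta_{t_0}$ is deterministic and supported on the initial atoms. For $t>t_0$, the nodes are updated in order:

$$
\theta_{v,t}=\theta_{v,t-1}-\alpha_{v,t}\big[A_t(\theta_{<v,t},\theta_{\ge v,t-1})+b_t\big]_v. \tag{1}
$$

There is no projection step, and we let the recursion continue after an alarm. The score of DKV is $\hat g_t=\frac1n\sum_{y\in Y_t^{\rm pre}}K_t(y)^\top\theta_t$.

### 3.3 Dictionary learning

Each node starts from a deterministic list, possibly empty. At time $t$, before the update, $y_{v,t}$ is appended if and only if it belongs to a set $O_{v,t-1}$. These sets satisfy $O_{v,0}\supseteq O_{v,1}\supseteq\cdots$, and $O_{v,t}$ depends measurably on $y_1,\dots,y_t$. New coordinates of $\theta$ start at zero. Padding with zeros places all iterates in one space $\ell^2$.

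OKGD uses the coherence rule of Richard et al. (2009), in which $O_{v,t}$ is the set of $y$ with $k_v(y,z)\le\mu_0$ for every current atom $z$. Our description also covers size caps and freezing. We call the dictionary *fixed* if all $O_{v,t}$ are empty. In that case we work in $\mathbb R^L$, where $L$ is the total number of atoms.

## 4 Theoretical analysis

**Assumption 1.** Each $k_v$ is measurable, has a separable reproducing kernel Hilbert space $H_v$, and satisfies $k_v(y,y)\le M_v$. The Gram matrix of the dictionary of $v$ always has norm at most a constant $\Lambda_v$.

For a dictionary with at most $L_v$ atoms we may take $\Lambda_v=L_vM_v$, so nothing is added to the assumptions of DKV. The Gram bound also holds for Gaussian and Laplacian kernels on $\mathbb R^d$ under the coherence rule with $0<\mu_0<1$. Indeed, the inserted atoms are then separated by a fixed distance, and a volume argument bounds the row sums of the Gram matrix. Such a dictionary grows forever if the stream has unbounded support.

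We set

$$
\kappa_v^2=\Lambda_vM_v,\qquad \kappa^2=\sum_v\kappa_v^2,\qquad C=\gamma+(1+2\lambda d_{\max})\kappa_{\max}^2 .
$$

**Theorem 1.** *Under Assumption 1, let $\alpha_{v,t}=c/t$ and let $a$ satisfy $\frac12<a\le c\gamma-c^2C^2/t_0$. Define*

$$
B_t=\frac{c\kappa}{\sqrt t}\left(\sqrt{\frac{1+1/n}{2a-1}}+\frac2{2a-1}\right)
+\Big(\frac{t_0+1}{t+1}\Big)^a\|\theta_{t_0}\|
+\frac{21c^2Cm\kappa\,(2+\ln t)}{t^{\min(a,1)}} .
$$

*Then $\mathbb E\|\theta_t\|^2\le B_t^2$ for all $t>t_0$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\|\theta_t\|\le30\,B_t\sqrt{2+\ln(1/\delta)+2\ln\big(2+a\ln(t+1)\big)}\qquad\text{for all }t>t_0. \tag{2}
$$

The right side of (2) does not involve $P$. It is therefore a threshold for $\|\theta_t\|$ whose probability of ever raising a false alarm is at most $\delta$. Since $\|\hat g_t\|\le\kappa_{\max}\|\theta_t\|$, multiplying it by $\kappa_{\max}$ gives such a threshold for the score. The graph enters only through the starting time and the last term of $B_t$, which is $o(t^{-1/2})$.

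The remaining results allow any starting time. They also cover the learning rate $\min\{c/(t-t'),1/C_{v,t}\}$ that DKV use in practice, since their $C_{v,t}$ is bounded.

**Assumption 2.** The rates $\alpha_{v,t}\ge0$ are bounded by a constant and depend only on the data and samples up to time $t$. For some $c>0$ and $t'$, they all equal $c/(t-t')$ after a deterministic time.

Let $K_\infty(y)$ be built from all the atoms that ever belong to the dictionary. Holding these atoms fixed, put

$$
A=\gamma I+\int K_\infty(y)(I+\lambda\mathcal L)K_\infty(y)^\top P(dy),\qquad
\Sigma=\operatorname{Cov}_{y\sim P}\big(K_\infty(y)\mathbf 1\big).
$$

These operators are random when the dictionary is learned. If the dictionary is fixed, let $\mu\ge\gamma$ be the smallest eigenvalue of $A$. Otherwise let $\mu=\gamma$.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $2c\mu>1$, and let*

$$
\Gamma=c^2\Big(1+\frac1n\Big)\int_0^1u^{cA-I}\,\Sigma\,u^{cA-I}\,du .
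$$

*(i) We have $t\,\mathbb E\|\theta_t\|^2\to\mathbb E\operatorname{tr}\Gamma=c^2(1+\frac1n)\,\mathbb E\operatorname{tr}[(2cA-I)^{-1}\Sigma]$.*

*(ii) The vector $\sqrt t\,\theta_t$ converges in law to the Gaussian mixture $\mathcal N(0,\Gamma)$.*

*(iii) Almost surely, $\sqrt{t/(2\ln\ln t)}\,\theta_t$ is relatively compact with limit set $\{\Gamma^{1/2}x:\|x\|\le1\}$. In particular, the upper limit of its norm is $\|\Gamma\|^{1/2}$.*

Thus both orders in Theorem 1 are optimal. The window length $m$ does not appear in $\Gamma$. Independent windows would give the factor $\frac1m+\frac1n$ in place of $1+\frac1n$, which is about fifty times too small for the choice $m=n=100$ of DKV.

The lower bound on $c$ cannot be dropped.

**Theorem 3.** *Under Assumptions 1 and 2, let the dictionary be fixed and $2c\mu<1$. Suppose that $\alpha_{v,t}\|(A_t)_{vv}\|<1$ for all $v,t$. Then, as $t\to\infty$,*

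$$
\sup_{\|\theta_{t_0}\|\le1}\mathbb E\|\theta_t\|^2\asymp t^{-2c\mu}.
$$

Theorem 2 of DKV asserts the rate $1/t$ for every sufficiently small $c$ and every initial point. Theorem 3 shows that this assertion fails for every $P$.

We next describe the effect of the graph, keeping the dictionary rule unchanged.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $2c\gamma>1$.*

*(i) The quantity $\operatorname{tr}\Gamma$ is nonincreasing in $\lambda$ and in each edge weight.*

*(ii) If the nodes are independent and $\Sigma_v$ are the diagonal blocks of $\Sigma$, then*

$$
\operatorname{tr}\Gamma\le c^2\Big(1+\frac1n\Big)\sum_v\operatorname{tr}\Big[\big((2c\gamma-1)I+2c(1+\lambda d_v)\Sigma_v\big)^{-1}\Sigma_v\Big].
$$

*(iii) Fix any graph, $\lambda$ and $\kappa_1,\dots,\kappa_N$. The supremum of $\lim t\,\mathbb E\|\theta_t\|^2$ over kernels, dictionaries and laws $P$ equals $c^2(1+\frac1n)\kappa^2/(2c\gamma-1)$.*

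By (iii), the leading constant of $B_t$ exceeds the best possible one by a factor that tends to $1$ when $a\to\infty$ and $a/(c\gamma)\to1$.

**Corollary 2.** *In the setting of Theorem 2, let the dictionary be fixed. Compare $\|\theta_t\|$ with deterministic thresholds $\epsilon_t\sim h\sqrt{2\ln\ln t/t}$, where $h>0$.*

*(i) Under the null hypothesis, the number of crossings is almost surely finite if $h>\|\Gamma\|^{1/2}$, and almost surely infinite if $h<\|\Gamma\|^{1/2}$.*

*(ii) Suppose that $D=\int K_\infty(y)\mathbf 1\,d(P'-P)\ne0$, and let $\hat\tau$ be the first crossing at or after $\tau$. Then, as $\tau\to\infty$,*

$$
\frac{\hat\tau-\tau}{\sqrt{2\tau\ln\ln\tau}}\longrightarrow\frac{h}{c\|D\|}\quad\text{in probability.}
$$

To first order, the graph therefore affects the delay only through the critical threshold constant $\|\Gamma\|^{1/2}$. All proofs are in the Appendix.

## 5 Conclusions and further work

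We determined the null fluctuations of OKGD with overlapping windows, a reused archive and an online dictionary, and derived a valid threshold of optimal order. The numerical constants in (2) are conservative, and the boundary case $2c\mu=1$ is not treated. Corollary 2 also shows a cost of the learning rate $c/t$: the delay grows like $\sqrt{\tau\ln\ln\tau}$, whereas multiscale kernel detectors reach logarithmic delays (Kalinke and Gavioli-Akilagun 2025). Extending the analysis to several constant learning rates run in parallel is a natural next step.

## References

- Aldous, D.; Eagleson, G. 1978. On mixing and stability of limit theorems. *Ann. Probab.* 6.
- Chen, J.; Gao, W.; Richard, C.; Bermudez, J. 2014. Convergence analysis of kernel LMS algorithm with pre-tuned dictionary. *ICASSP*.
- Chow, Y. S. 1960. A martingale inequality and the law of large numbers. *Proc. AMS* 11.
- de la Concha, A.; Kalogeratos, A.; Vayatis, N. 2021. Online non-parametric change-point detection for heterogeneous data streams observed over graph nodes. arXiv:2110.10518.
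- de la Concha, A.; Vayatis, N.; Kalogeratos, A. 2022. Collaborative likelihood-ratio estimation over graphs. arXiv:2205.14461.
- de la Concha, A.; Kalogeratos, A.; Vayatis, N. 2023. Online centralized non-parametric change-point detection via graph-based likelihood-ratio estimation. arXiv:2301.03011.
- Durmus, A.; Moulines, E.; Naumov, A.; Samsonov, S. 2022. Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation. arXiv:2207.04475.
- Ferrari, A.; Richard, C.; Bourrier, A.; Bouchikhi, I. 2023. Online change-point detection with kernels. *Pattern Recognition* 133.
- Garsia, A. 1973. *Martingale Inequalities*. Benjamin.
- Gordin, M. 1969. The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10.
- Huang, D.; Niles-Weed, J.; Tropp, J.; Ward, R. 2022. Matrix concentration for products. *Found. Comput. Math.* 22.
- Jeulin, T.; Yor, M. 1990. Filtration des ponts browniens et équations différentielles stochastiques linéaires. *Sém. Probab.* XXIV.
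- Kalinke, F.; Gavioli-Akilagun, S. 2025. Optimal online change detection via random Fourier features. *NeurIPS*.
- Kouritzin, M. 1996. On the interrelation of almost sure invariance principles for certain stochastic adaptive algorithms and for partial sums of random variables. *J. Theoret. Probab.* 9.
- Kuelbs, J. 1973. The invariance principle for Banach space valued random variables. *J. Multivariate Anal.* 3.
- Kuelbs, J.; LePage, R. 1973. The law of the iterated logarithm for Brownian motion in a Banach space. *Trans. AMS* 185.
- Pham, T.; Rinaldo, A.; Sarkar, P. 2025. Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273.
- Philipp, W. 1979. Almost sure invariance principles for sums of B-valued random variables. *Lecture Notes in Math.* 709.
- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Ricard, É.; Xu, Q. 2016. A noncommutative martingale convexity inequality. *Ann. Probab.* 44.
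- Richard, C.; Bermudez, J.; Honeine, P. 2009. Online prediction of time series data with kernels. *IEEE Trans. Signal Process.* 57.
- Villani, C. 2009. *Optimal Transport: Old and New*. Springer.
- Xu, Y.; Yin, W. 2015. Block stochastic gradient iteration for convex and nonconvex optimization. *SIAM J. Optim.* 25.
- Zhang, L.-X. 2016. Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Ann. Appl. Probab.* 26.

## Appendix

### A.1 Decomposition of the update

***Separating the data from the dictionary.*** Let $H=\bigoplus_vH_v$ and $\psi(y)=(\sqrt{\Lambda_v}\,k_v(y_v,\cdot))_v$, so that $\|\psi(y)\|\le\kappa$. Define $R_t:H\to\ell^2$ by listing $f_v(z)/\sqrt{\Lambda_v}$ over all nodes $v$ and their atoms $z$ at time $t$. Then $R_t\psi(y)=K_t(y)\mathbf 1$. The blocks of $R_tR_t^*$ are the Gram matrices divided by $\Lambda_v$, so $\|R_t\|\le1$.

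Let $R$ be the strong limit of $R_t$, and let $\Pi_t$ project onto the coordinates active at time $t$. Then $R_t=\Pi_tR$. The increments $\Delta_t=R_t-R_{t-1}$ have orthogonal ranges, and

$$
\sum_t\|\Delta_tf\|^2\le\|f\|^2\qquad(f\in H). \tag{3}
$$

Let $\mathcal F_t$ be generated by the data and samples up to time $t$. Put $x(y)=\psi(y)-\int\psi\,dP$, $x_t=x(y_t)$, $X_t=\sum_{j\le t}x_j$ and $\bar x_t=X_t/t$. Write the mean of $x$ over $Y_t^{\rm pre}$ as $\bar x_{t-m}+\zeta_t$. Given $\mathcal F_{t-1}$, the vector $\zeta_t$ is centered, is independent of $y_t$, and has second moment at most $\kappa^2/n$. Also $\|x_t\|_2\le\kappa$, and $\|x_t\|,\|\zeta_t\|,\|b_t\|\le2\kappa$.

For the window we use a martingale-coboundary decomposition (Gordin 1969):

$$
\frac1m\sum_{j=t-m+1}^tx_j=x_t-w_t+w_{t-1},\qquad w_t=\sum_{i=1}^{m-1}\Big(1-\frac im\Big)x_{t+1-i},\qquad\|w_t\|\le m\kappa .
$$

***One sweep.*** Let $\Phi_t$ be the linear part of the map $\theta_{t-1}\mapsto\theta_t$ in (1). It preserves the range of $\Pi_t$. Since $\|K_t(y)\|\le\kappa_{\max}$, we have $\gamma I\preceq A_t\preceq CI$. The strictly lower triangle of $W$ has norm at most $d_{\max}$. Hence the strictly lower block triangle $A_t^-$ of $A_t$ has norm at most $\lambda d_{\max}\kappa_{\max}^2\le C/2$.

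Suppose that all nodes use the rate $\alpha_t\le1/C$, and let $S_t=(I+\alpha_tA_t^-)^{-1}$. Then (1) reads $\theta_t=\Phi_t\theta_{t-1}-\alpha_tS_tb_t$ with $\Phi_t=I-\alpha_tS_tA_t$. As $\|S_t\|\le2$,

$$
\|S_t-I\|\le\alpha_tC,\qquad\|\Phi_t-I\|\le2\alpha_tC,\qquad\|\Phi_t\|\le1-\alpha_t\gamma+\alpha_t^2C^2. \tag{4}
$$

Set

$$
\vartheta_t=\theta_t+\alpha_{t+1}R_tw_t,\qquad\xi_t=R_t(x_t-\zeta_t),\qquad e_t=\Delta_tw_{t-1}.
$$

Substituting $-b_t=R_t(x_t-w_t+w_{t-1}-\bar x_{t-m}-\zeta_t)$ gives

$$
\vartheta_t=\Phi_t\big(\vartheta_{t-1}+\alpha_t(\xi_t+e_t-R_t\bar x_t)\big)+r_t, \tag{5}
$$

$$
r_t=(\alpha_{t+1}I-\alpha_t\Phi_t)R_tw_t+\alpha_t\Phi_tR_t(\bar x_t-\bar x_{t-m})+\alpha_t(\Phi_t-S_t)b_t .
$$

Here $\|\bar x_t-\bar x_{t-m}\|\le2\kappa m/t$, $\|\xi_t\|\le4\kappa$ and $\|\xi_t\|_2^2\le(1+1/n)\kappa^2$. The vector $\xi_t$ need not be centered, because $R_t$ depends on $y_t$. However, $\mathbb E[\Pi_{t-1}\xi_t\mid\mathcal F_{t-1}]=0$, and the next lemma shows that this is enough.

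**Lemma 1.** *Let $z_{t_0}=0$ and $z_t=\tilde\Phi_t(z_{t-1}+\eta_t)$, where $\tilde\Phi_t$ and $\eta_t$ are adapted, $\|\tilde\Phi_t\|\le1$, and each $\eta_t$ is bounded. Suppose that $\Pi_tz_t=z_t$ and $\mathbb E[\Pi_{t-1}\eta_t\mid\mathcal F_{t-1}]=0$. For $p\ge2$ and every stopping time $\sigma\in[t_0,T]$,*

$$
\|z_\sigma\|_p^2\le(p-1)\sum_{t_0<t\le T}\|\eta_t\|_p^2 .
$$

*The same holds for ordinary Hilbert-valued martingales, with $\Pi_t=\tilde\Phi_t=I$.*

*Proof.* For Hilbert-valued $Z,Z'$ with $\mathbb E[Z'\mid Z]=0$, one has $\|Z+Z'\|_p^2\le\|Z\|_p^2+(p-1)\|Z'\|_p^2$ (Ricard and Xu 2016; Huang et al. 2022). Now

$$
\|z_{\sigma\wedge t}\|\le\|z_{\sigma\wedge(t-1)}+\mathbb 1_{\sigma\ge t}\,\eta_t\| .
$$

Multiply the component $(I-\Pi_{t-1})\eta_t$ by an independent random sign. By orthogonality, this changes neither the right side nor $\|\eta_t\|$, and it makes the increment conditionally centered. Apply the quoted inequality and sum over $t$. ∎

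**Lemma 2.** *For every even $p\ge2$, $\big\|(\sum_{t>t_0}\|e_t\|^2)^{1/2}\big\|_p\le m\kappa\sqrt p$.*

*Proof.* Let $U_j=\sum_{i=1}^{m-1}\|\Delta_{j+i}x_j\|^2$. It is $\mathcal F_{j+m-1}$-measurable, and $U_j\le4\kappa^2$ by (3). Since $\sum_{i=1}^{m-1}(1-i/m)^2\le m/3$, Cauchy–Schwarz gives $\sum_t\|e_t\|^2\le\frac m3\sum_jU_j$.

The sets $O_{v,t}$ decrease, so

$$
\|\Delta_{j+i}x_j\|^2\le\sum_v\mathbb 1\{y_{v,j+i}\in O_{v,j-1}\}\,\frac{(x_j)_v(y_{v,j+i})^2}{\Lambda_v}.
$$

Given $\mathcal F_{j-1}$, the pair $(y_j,y_{j+i})$ has the same law as $(y',y_j)$, where $y'\sim P$ is independent of everything else. Under this replacement the right side becomes $\|\Delta_jx(y')\|^2$. Summing over $i$ and $j\ge l$, and using (3), we get

$$
\mathbb E\Big[\sum_{j\ge l}U_j\,\Big|\,\mathcal F_{l-1}\Big]\le(m-1)\kappa^2 .
$$

Apply this with $l+m$ in place of $l$, and bound each of $U_l,\dots,U_{l+m-1}$ by $4\kappa^2$. This yields $\mathbb E[\sum_{j\ge l}U_j\mid\mathcal F_{l+m-1}]\le5m\kappa^2$.

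We finish with the energy inequality (Garsia 1973). For $k=p/2$, we have $(\sum_jU_j)^k\le k!\sum_{j_1\le\dots\le j_k}U_{j_1}\cdots U_{j_k}$. Conditioning successively, starting from the last index, bounds the expectation by $k!(5m\kappa^2)^k$. Hence $\|\sum_t\|e_t\|^2\|_k\le\frac m3\cdot\frac p2\cdot5m\kappa^2\le pm^2\kappa^2$. ∎

### A.2 Proof of Theorem 1

The hypothesis implies $cC>\frac12$ and $t_0>cC$, so (4) applies. It gives $\|\Phi_t\|\le1-a/t\le(t/(t+1))^a$, and

$$
\|r_t\|\le\frac{c\kappa}{t^2}(3m+2cCm+6cC)\le\frac{14c^2Cm\kappa}{t^2}.
$$

Thus $\tilde\Phi_t=(1+1/t)^a\Phi_t$ is a contraction. By (5), $\tilde\vartheta_t=(t+1)^a\vartheta_t$ satisfies

$$
\tilde\vartheta_t=\tilde\Phi_t\big(\tilde\vartheta_{t-1}+ct^{a-1}(\xi_t+e_t-R_t\bar x_t)\big)+(t+1)^ar_t .
$$

Fix an even $p$ and a stopping time $\sigma\in(t_0,T]$. Put $q=(T+1)^{a-\min(a,1)}$, so that $t^{a-1}\le q$ for $1\le t\le T+1$. We will use $\sum_{t\le T}t^\nu\le(T+1)^{\nu+1}/(\nu+1)$ for $\nu>-1$. By linearity, $(\sigma+1)^a\theta_\sigma$ splits into five parts, which we bound in $L^p$.

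1. By Lemma 1, the part driven by $\xi_t$ is at most $c\sqrt{p-1}\,\sup_t\|\xi_t\|_p\,(T+1)^{a-1/2}/\sqrt{2a-1}$.
2. Lemma 1 also gives $\|\bar x_t\|_p\le\sqrt{(p-1)/t}\,\|x_1\|_p$. By the triangle inequality, the part driven by $\bar x_t$ is at most $2c\sqrt{p-1}\,\|x_1\|_p\,(T+1)^{a-1/2}/(2a-1)$.
3. Let $z_t$ be the part driven by $e_t$. Since $z_{t-1}$ lies in the range of $\Pi_{t-1}$, it is orthogonal to $e_t$. Hence $\|z_t\|^2\le\|z_{t-1}\|^2+c^2q^2\|e_t\|^2$, and Lemma 2 gives the bound $cm\kappa q\sqrt p$.
4. The part driven by $r_t$ is at most $21c^2Cm\kappa q\ln T$, because $(t+1)^a/t^2\le3q/(2t)$ for $2\le t\le T$.
5. The initial value and the difference $\theta_\sigma-\vartheta_\sigma$ contribute at most $(t_0+1)^a\|\theta_{t_0}\|+2cm\kappa q$.

Adding these bounds and using $cC>\frac12$, we obtain

$$
\|(\sigma+1)^a\theta_\sigma\|_2\le(T+1)^aB_T,\qquad\|(\sigma+1)^a\theta_\sigma\|_p\le4\sqrt p\,(T+1)^aB_T .
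$$

The first inequality with $\sigma=T$ is the mean-square bound.

For (2) we use the usual union bound over geometric blocks. For $k\ge0$, let $I_k=\{t>t_0:\mathrm e^k\le(t+1)^a<\mathrm e^{k+1}\}$. If $I_k$ is not empty, let $T=\max I_k$, and let $p_k$ be the smallest even integer with $p_k\ge\ln((k+1)(k+2)/\delta)$. Let $\sigma$ be the first $t\in I_k$ such that

$$
(t+1)^a\|\theta_t\|>4\mathrm e\sqrt{p_k}\,(T+1)^aB_T,
$$

and let $\sigma=T$ if there is none. By Markov's inequality, such a $t$ exists with probability at most $\mathrm e^{-p_k}$. These probabilities sum to at most $\delta$.

Since $B_t$ is decreasing, outside these events we have $\|\theta_t\|\le4\mathrm e^2\sqrt{p_k}\,B_t$ on every $I_k$. Finally, $4\mathrm e^2<30$, $p_k\le2+\ln(1/\delta)+2\ln(k+2)$, and $k\le a\ln(t+1)$ on $I_k$. ∎

### A.3 Products of the update matrices

From now on Assumption 2 holds, and the constants in $O(\cdot)$ are deterministic but may depend on the problem. Fix a deterministic $t_1\ge t_0$ after which all rates equal $\alpha_t=c/(t-t')\le1/C$. For $t>t_1$, equation (5) holds with

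$$
\Phi_t=I-\frac ctA_t+O(t^{-2}),\qquad r_t=O(t^{-2}),\qquad\vartheta_{t_1}=O(1).
$$

Write $\Phi_{s,t}=\Phi_t\cdots\Phi_{s+1}$ and $\Omega_t=\sum_{t_0<s\le t}(A_s-A)$.

**Lemma 3.**

*(a) Almost surely, $\|\Omega_t\|=o(t)$, and $\max_{\varepsilon t\le s\le t}\|\Phi_{s,t}-(s/t)^{cA}\|\to0$ for every $\varepsilon>0$.*

*(b) There is a random variable $\chi$ with all moments finite such that $\|\Phi_{s,t}\|\le\chi\,(s/t)^{c\mu}$ for $t_1\le s\le t$.*

*(c) If the dictionary is fixed and every $\Phi_t$ is invertible, then $\liminf t^{c\mu}\|\Phi_{t_0,t}\|>0$ almost surely.*

*Proof.* Let $\Psi(y):\mathbb R^N\to H$ send the $v$-th basis vector to the $v$-th component of $\psi(y)$. Put $Q(y)=\Psi(y)(I+\lambda\mathcal L)\Psi(y)^*$, which is bounded in Hilbert–Schmidt norm. Let $Q_s$, $\bar Q_s$ and $\bar Q$ be its means over $Y_s^{\rm pre}$, over the archive, and under $P$. Then

$$
A_s-A=R_s(Q_s-\bar Q_s)R_s^*+(R_s\bar Q_sR_s^*-R\bar QR^*).
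$$

The first term is a bounded martingale difference, because the sample is drawn independently of $y_s$. Its partial sums are $O(\sqrt t)$ in every $L^p$ by Lemma 1, hence $o(t)$ almost surely. The second term tends to zero in Hilbert–Schmidt norm, by the law of large numbers and the strong convergence of $R_s$. Thus $\|\Omega_t\|=o(t)$. For a fixed dictionary the second term is $O(s^{-1/2})$ in $L^p$, so $\|\Omega_t\|_p=O(\sqrt t)$ for every $p$.

Let $J_t=I+c\Omega_t/t$. Expanding the products gives

$$
J_t\Phi_t=(1-1/t)^{cA}J_{t-1}+O\big((1+\|\Omega_t\|)/t^2\big).
$$

The operators $(1-1/t)^{c(A-\mu I)}$ are contractions. Therefore, if $s\ge t_1$ and $\|J_j-I\|\le\frac12$ for all $j\ge s$,

$$
\Big\|\Big(\frac ts\Big)^{c\mu}J_t\Phi_{s,t}J_s^{-1}-\Big(\frac st\Big)^{c(A-\mu I)}\Big\|
\le\exp\Big(O\Big(\sum_{s<j\le t}\frac{1+\|\Omega_j\|}{j^2}\Big)\Big)-1. \tag{6}
$$

The sum tends to zero uniformly over $s\ge\varepsilon t$, and $J_t\to I$. This proves (a).

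By (4), $\|\Phi_{s,t}\|=O((s/t)^{c\gamma})$, which proves (b) when $\mu=\gamma$. Now let the dictionary be fixed. Let $s_*$ be the smallest time beyond a large constant such that $\|\Omega_j\|\le j^{3/4}$ for all $j\ge s_*$. Since $\mathbb P(\|\Omega_j\|>j^{3/4})=O(j^{-p/4})$ for every $p$, all moments of $s_*$ are finite. For $s\ge s_*$, the right side of (6) is $O(s^{-1/4})$. Products before $s_*$ are $O(1)$, so (b) holds with $\chi=O(s_*^{c\mu})$.

Finally, $\|(s/t)^{c(A-\mu I)}\|=1$ for a fixed dictionary. So (6) gives $\liminf_t t^{c\mu}\|\Phi_{s,t}\|>0$ for some large $s$. Since $\Phi_{t_0,s}$ is invertible, (c) follows. ∎

We now sum by parts, as in Kouritzin (1996) and Zhang (2016). Let $\Xi_t=\sum_{t_1<s\le t}(\xi_s+e_s)$. By (5) and the bound $\Xi_t=O(t)$, the sequence $\vartheta'_t=\vartheta_t-c\Xi_t/t$ satisfies

$$
\vartheta'_t=\Phi_t\vartheta'_{t-1}-\frac c{t^2}\big[(cA_t-I)\Xi_t+R_tX_t+O(1)\big].
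$$

Consequently,

$$
\theta_t=\frac ct\Xi_t-\sum_{t_1<s\le t}\frac c{s^2}\Phi_{s,t}\big[(cA_s-I)\Xi_s+R_sX_s+O(1)\big]+\Phi_{t_1,t}\vartheta_{t_1}+O(1/t). \tag{7}
$$

Since $\Pi_{s-1}e_s=0$, Lemma 1 gives $\|\Xi_s\|_8+\|X_s\|_8=O(\sqrt s)$. Lemma 3(b) and Hölder's inequality then give

$$
\|\theta_t\|_4=O\big(t^{-\min(c\mu,1/2)}\big)\qquad\text{if }2c\mu\ne1, \tag{8}
$$

uniformly over bounded sets of initial points.

### A.4 Proof of Theorem 2

***Step 0: path space and classical tools.*** Fix $\rho\in(0,\frac12)$ with $\rho+c\mu>1$. Let $\mathbb B$ be the separable Banach space of continuous Hilbert-valued paths on $[0,1]$ with $f(u)/u^\rho\to0$ as $u\to0$, normed by $\sup_u\|f(u)\|/u^\rho$. For a sequence $Z$ with $Z_0=0$, let $Z^{[t]}$ be the polygonal path with value $Z_s$ at $s/t$. Its norm is $\max_{1\le s\le t}(t/s)^\rho\|Z_s\|$.

Call $Z$ *negligible* if $\|Z^{[t]}\|$ is $o(\sqrt t)$ in probability and $o(\sqrt{t\ln\ln t})$ almost surely.

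Let $Z$ be a martingale in a separable Hilbert space, with increments bounded by $b$ and conditional second moments $\nu_s$. Chow (1960) gives

$$
\mathbb P\big(\max_{s\le t}s^{-\rho}\|Z_s\|\ge r\big)\le r^{-2}\sum_{s\le t}s^{-2\rho}\,\mathbb E\nu_s .
$$

If $\sum_{s\le t}\nu_s\le\nu$ for a constant $\nu$, Pinelis (1994) gives

$$
\mathbb P\big(\max_{s\le t}\|Z_s\|\ge r\big)\le2\exp\big(-r^2/(2\nu+2br/3)\big).
$$

It follows that

$$
\limsup_t\mathbb P\big(\|Z^{[t]}\|>r\sqrt t\big)\le\frac{\limsup_s\mathbb E\nu_s}{(1-2\rho)r^2},\qquad
\limsup_t\frac{\|Z^{[t]}\|}{\sqrt{t\ln\ln t}}\le3\limsup_s\sqrt{\nu_s}\ \ \text{a.s.} \tag{9}
$$

For the second claim, fix a rational $h>0$ and keep only the increments with $\nu_s\le h^2$. Apply Pinelis' bound at dyadic $t$ with $r=2h\sqrt{t\ln\ln t}$, and use Borel–Cantelli. The bound passes from $\|Z_t\|$ to $\|Z^{[t]}\|$ because $\rho<\frac12$.

Suppose in addition that the increments are i.i.d., and let $\beta$ be the Brownian motion with the same covariance. We use two classical results.

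- **(D)** $Z^{[t]}/\sqrt t$ converges in law to $\beta$ (Kuelbs 1973).
- **(S)** Almost surely, $Z^{[t]}/\sqrt{2t\ln\ln t}$ is relatively compact, and its limit set is the Cameron–Martin unit ball of $\beta$ (Kuelbs and LePage 1973; Philipp 1979).

These are stated for the uniform norm, but they also hold in $\mathbb B$. Indeed, the two norms are equivalent on $[\varepsilon,1]$. The interval $[0,\varepsilon]$ contributes at most order $\varepsilon^{1/2-\rho}$ to the normalized paths, by Chow's inequality for (D) and by (9) for (S).

***Step 1: replacing the reference samples.*** Let $P^*$ be the law of the mean of $n$ independent copies of $x_1$. Almost surely, the empirical law of the $x_j$ converges weakly and $\bar x_t\to0$. The two sampling schemes differ by $O(1/t)$ in total variation. So the conditional law of $\zeta_t$ given $\mathcal F_{t-1}$ converges weakly to $P^*$. By boundedness, it also converges in quadratic Wasserstein distance.

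Using extra randomness, couple $\zeta_t$ optimally with $x_t^*\sim P^*$, conditionally on $\mathcal F_{t-1}$ and independently of $y_t,y_{t+1},\dots$. Such couplings can be chosen measurably (Villani 2009, Corollary 5.22). For $t\le t_1$, draw $x_t^*$ independently. Include $x_t^*$ in $\mathcal F_t$. Then the pairs $(y_t,x_t^*)$ are i.i.d. with law $P\otimes P^*$, and

$$
\mathbb E\big[\|\zeta_t-x_t^*\|^2\mid\mathcal F_{t-1}\big]\to0\quad\text{almost surely and in mean.}
$$

Put $X_t^*=\sum_{s\le t}x_s^*$.

***Step 2: $\Xi-R(X-X^*)$ is negligible.*** With $f_s=x_s-x_s^*+w_{s-1}$, we have

$$
\xi_s+e_s=R_s(x_s^*-\zeta_s)+\Delta_sf_s+R_{s-1}(x_s-x_s^*).
$$

The first terms are martingale differences whose conditional second moments tend to zero. Their sum is negligible by (9).

The second terms are mutually orthogonal. For a deterministic finite-rank orthogonal projection $F$ on $H$, (3) gives

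$$
\Big\|\sum_{t_1<s\le t}\Delta_sf_s\Big\|^2\le2\operatorname{rank}(F)\sup_s\|f_s\|^2+2\sum_{t_1<s\le t}\|(I-F)f_s\|^2 .
$$

The sequence $(f_s)$ is bounded, stationary and $m$-dependent. Divide by $t$, apply the law of large numbers, and let $F\uparrow I$. The sum of the second terms is thus $o(\sqrt t)$ almost surely, hence negligible.

For the third terms, fix $j>t_1$. For $t>j$, their sum differs from $R(X_t-X_t^*)$ by a vector that does not depend on $t$, plus

$$
\sum_{j<s\le t}(R_{s-1}-R_j)(x_s-x_s^*)-(R-R_j)(X_t-X_t^*).
$$

The sum is a martingale with conditional second moments at most $2\int\|(R-R_j)x(y)\|^2P(dy)$. This bound tends to zero as $j\to\infty$, almost surely and in mean, so (9) controls the sum. Also, $R-R_j\to0$ strongly, hence uniformly on compact subsets of $\mathbb B$. So the tightness in (D) and the compactness in (S) control the last term. Letting $t\to\infty$ and then $j\to\infty$ completes the step.

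***Step 3: the iterate as a function of the paths.*** For an $\ell^2$-valued $f\in\mathbb B$ and an $H$-valued $g\in\mathbb B$, define

$$
\mathcal T_t(f,g)=cf(1)-\frac ct\sum_{t_1<s\le t}\Big(\frac ts\Big)^2\Phi_{s,t}\big[(cA_s-I)f(s/t)+R_sg(s/t)\big],
$$

$$
\mathcal T(f,g)=cf(1)-c\int_0^1u^{cA-2I}\big[(cA-I)f(u)+Rg(u)\big]\,du .
$$

By (7) and Lemma 3(b), $t\theta_t=\mathcal T_t(\Xi^{[t]},X^{[t]})+o(\sqrt t)$ almost surely.

Since $c\mu+\rho>1$, Lemma 3(b) shows that $\sup_t\|\mathcal T_t\|<\infty$. It also shows that the terms with $s\le\varepsilon t$ have total operator norm $O(\chi\varepsilon^{c\mu+\rho-1})$.

For $s>\varepsilon t$, Lemma 3(a) lets us replace $\Phi_{s,t}$ by $(s/t)^{cA}$. We may replace $R_s$ by $R$ because $g$ has compact range. Next, approximate $u^{cA-2I}$ and $f$ uniformly on $[\varepsilon,1]$ by step functions. Since $\|\Omega_t\|=o(t)$, we may replace $A_s$ by $A$ on each step. What remains is a Riemann sum.

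Thus, almost surely, $\mathcal T_t\to\mathcal T$ pointwise, and hence uniformly on compact sets. Define $\mathcal U(g,g^*)=\mathcal T(R(g-g^*),g)$. Combining this convergence with Step 2, (D) and (S), we get

$$
t\theta_t-\mathcal U\big(X^{[t]},X^{*[t]}\big)=
\begin{cases}o(\sqrt t)&\text{in probability,}\\ o(\sqrt{t\ln\ln t})&\text{almost surely.}\end{cases} \tag{10}
$$

***Step 4: identification of the limit.*** Let $\beta,\beta^*$ be independent Brownian motions with covariances $\operatorname{Cov}(x_1)$ and $\operatorname{Cov}(x_1)/n$. The process $\beta_u-\int_0^u\beta_s\,ds/s$ has the same law as $\beta$ (Jeulin and Yor 1990). Indeed, it is Gaussian, and its covariance at times $u\le u'$ is $\operatorname{Cov}(x_1)$ times

$$
u-\big(u+u\ln(u'/u)\big)-u+\big(2u+u\ln(u'/u)\big)=u .
$$

So $\tilde\beta_u=\beta_u-\int_0^u\beta_s\,ds/s-\beta_u^*$ is a Brownian motion with covariance $(1+1/n)\operatorname{Cov}(x_1)$. For fixed $A$ and $R$, integration by parts gives

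$$
\mathcal U(\beta,\beta^*)=c\int_0^1u^{cA-I}R\,d\tilde\beta_u .
$$

The boundary term at $0$ vanishes because $c\mu+\rho>1$. As $\Sigma=R\operatorname{Cov}(x_1)R^*$, this vector has law $\mathcal N(0,\Gamma)$.

Deleting finitely many summands does not affect (D). The convergence there is therefore mixing (Aldous and Eagleson 1978): it holds jointly with any fixed random element of a Polish space, and the limit is independent of that element. We apply this to $\mathcal U$, which lies in a ball of operators. With the strong topology, this ball is Polish and evaluation is jointly continuous. Together with (10), this proves (ii).

By (8), $t\|\theta_t\|^2$ is uniformly integrable. Then (i) follows from (ii) and the identity $\int_0^1u^{2cA-2I}du=(2cA-I)^{-1}$.

Finally, the almost sure event in (S) does not depend on $\mathcal U$. A continuous linear map sends the Cameron–Martin unit ball of a Gaussian law onto that of the image law. For $\mathcal N(0,\Gamma)$, this ball is $\{\Gamma^{1/2}x:\|x\|\le1\}$. With (10), this proves (iii). ∎

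### A.5 Proof of Theorem 3

The upper bound is (8). For the lower bound, the linear part of the update of node $v$ has determinant $\det(I-\alpha_{v,t}(A_t)_{vv})\ne0$. Hence every $\Phi_t$ is invertible.

Run (1) on the same data and samples from the initial points $\iota$ and $-\iota$, where $\iota$ is a basis vector of $\mathbb R^L$. The two iterates differ by $2\Phi_{t_0,t}\iota$, so the average of their squared norms is at least $\|\Phi_{t_0,t}\iota\|^2$. Averaging over the basis gives

$$
\sup_{\|\theta_{t_0}\|\le1}\mathbb E\|\theta_t\|^2\ge\frac1L\,\mathbb E\|\Phi_{t_0,t}\|^2 .
$$

Lemma 3(c) and Fatou's lemma complete the proof. ∎

### A.6 Proof of Corollary 1

The dictionary and $\Sigma$ do not depend on $\lambda$ or $W$. The operator $A$ increases with $\lambda$ and with each weight in the positive semidefinite order, and inversion reverses this order. This proves (i).

For (ii), hold the atoms fixed, let $g=K_\infty(y)^\top\theta$ with $y\sim P$, and let $\bar g$ be its mean. If the nodes are independent, then

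$$
\theta^\top(A-\gamma I)\theta=\sum_v(1+\lambda d_v)\operatorname{Var}(g_v)+\bar g^\top(I+\lambda\mathcal L)\bar g .
$$

Hence $A\succeq\gamma I+\operatorname{diag}((1+\lambda d_v)\Sigma_v)$, which gives (ii).

The upper bound in (iii) follows from $A\succeq\gamma I$ and $\operatorname{tr}\Sigma\le\kappa^2$. For the lower bound, let each stream be uniform on $\ell$ points. Take these points as a fixed dictionary, and let $k_v(y,y')=\kappa_v\mathbb 1\{y=y'\}$. Then $M_v=\Lambda_v=\kappa_v$, $\operatorname{tr}\Sigma=(1-1/\ell)\kappa^2$ and $A\preceq(\gamma+C/\ell)I$. Let $\ell\to\infty$. ∎

### A.7 Proof of Corollary 2

Part (i) follows from Theorem 2(iii).

For (ii), fix $k>h/(c\|D\|)$ and let $\ell=\lceil k\sqrt{2\tau\ln\ln\tau}\rceil$. By (8), $\|\theta_{\tau-1}\|=O_{\mathbb P}(\tau^{-1/2})=o_{\mathbb P}(\ell/\tau)$. Each later step has size $O((1+\|\theta_{s-1}\|)/\tau)$, so $\max_{\tau\le s\le\tau+\ell}\|\theta_s\|=O_{\mathbb P}(\ell/\tau)$. Summing the updates and using (4), we get, uniformly in $0\le j\le\ell$,

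$$
\theta_{\tau+j}=-\frac c\tau\sum_{s=\tau}^{\tau+j}b_s+o_{\mathbb P}(\ell/\tau).
$$

Keep $x(\cdot)$ centered under $P$, so that $\mathbb E\,Rx_s=D$ for $s\ge\tau$. The window decomposition gives

$$
-\sum_{s=\tau}^{\tau+j}b_s=jD+\sum_{s=\tau}^{\tau+j}\big(Rx_s-D-R\zeta_s\big)-\sum_{s=\tau}^{\tau+j}R\bar x_{s-m}+O(1).
$$

The first sum on the right is a martingale with bounded increments. By Doob's inequality it is $O_{\mathbb P}(\sqrt\ell)$, uniformly in $j$. The second sum is $o_{\mathbb P}(\ell)$, because $\|\bar x_{s-m}\|\le\|\bar x_{\tau-1}\|+O(\ell/\tau)$. Therefore, uniformly in $j\le\ell$,

$$
\|\theta_{\tau+j}\|=\frac{cj\|D\|}\tau+o_{\mathbb P}(\ell/\tau),\qquad
\epsilon_{\tau+j}=(1+o(1))\,\frac{h\sqrt{2\tau\ln\ln\tau}}\tau .
$$

Comparing these two expressions proves the claim. ∎
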